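# Jackson and Bernstein Theorems for Deep Graph Convolutional Networks: The Price of Over-Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a two-sided approximation theory for deep ReLU graph convolutional networks (GCNs) with a fixed low-pass filter. Let $\Lambda_K(f)$ be the least product of the input size and the spectral norms of the weights with which a $K$-layer GCN outputs the signal $f$. On the periodic grid $\mathbb Z_n^d$, let $\mu$ be the second eigenvalue of the filter and let $R=\min\{\sqrt K,n\}$. We prove that, up to constants independent of $n$ and $K$, $\Lambda_K(f)$ lies between $\|f\|_\infty+\mu^{-K}R\,\mathrm{Lip}(f)$ and $\log^*R$ times this quantity. We also prove that the iterated logarithm is sharp. Consequently, the first-order modulus of smoothness bounds the error of best approximation from both sides. For $K\le n^2$, every signal bounded by one is represented with budget $O(\sqrt K)$, whereas the same network without ReLU can need a budget exponential in $K$. The construction also applies to irregular meshes.

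## 1. Introduction

A graph convolutional network [1] alternates averaging over neighbors with a learned map of the channels. Repeated averaging makes the features of different vertices alike, which is called over-smoothing [2]. Oono and Suzuki [3] proved that the non-constant part of the output of a ReLU GCN is at most $\mu^K$ times the size of the input times the product of the spectral norms of the weights. Here $K$ is the depth and $\mu$ is the second largest eigenvalue modulus of the filter. Cai and Wang [4] gave a similar estimate for the Dirichlet energy. In these arguments ReLU only appears as a contraction.

Approximation theory suggests a finer question: which signals remain within reach at a given depth? For bandlimited approximation on graphs, Huang et al. [5] proved Jackson (direct) and Bernstein (inverse) inequalities. Yang, Li, Li, Feng and Zhou [6] brought this viewpoint to GCNs. They used a $K$-functional to bound the approximation error from below by a modulus of smoothness of the target, and they proposed removing or replacing ReLU as one remedy. Their bound depends on depth only through $\mu^K$, so on a large graph it sees no effect of depth until $K$ is comparable to the inverse spectral gap. It also has no matching direct theorem, and so does not tell whether smoothness is what decides approximability.

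Existing positive results concern other models, such as linear networks with learned spectral filters [7] and shallow networks [8]. Without a graph, Goujon [9] and Murari, Furuya and Schönlieb [10] recently proved that ReLU networks with weights of spectral norm at most one approximate all 1-Lipschitz maps. Their constructions spend many layers to lose little norm. In a GCN every layer also smooths, so the finest details of the target must be created in the last few layers.

This paper resolves that conflict. On the grid $\mathbb Z_n^d$, for the architecture of [6] with a linear readout, the least budget $\Lambda_K(f)$ needed to output $f$ satisfies

$$c\,\|f\|_K\le\Lambda_K(f)\le C\,(\log^*R)\,\|f\|_K,\qquad \|f\|_K:=\|f\|_\infty+\mu^{-K}R\,\mathrm{Lip}(f),\tag{1}$$

where $R=\min\{\sqrt K,n\}$. Here $\log^*R$ is the number of applications of $\log_2$ that bring $R$ down to at most one. Our contributions are as follows.

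- **Direct theorem.** We prove the upper bound in (1) with one input that does not depend on the target. No bias, skip connection or high-pass filter is used (Theorems 1 and 2).
- **Inverse theorem.** We prove the lower bound in (1) for every input and width. The underlying gradient estimate holds for all 1-Lipschitz activations (Theorem 3).
- **Sharpness.** The factor $\log^*R$ is necessary. It arises because one ReLU layer acts nonlinearly on essentially a bounded number of length scales (Theorem 4).
- **Approximation rates.** We obtain two-sided error bounds in terms of the modulus of smoothness, exact rates for Hölder classes, and an exponential separation from linear GCNs (Corollaries 1 and 2).

Section 2 fixes notation. Section 3 proves the direct theorems, and Section 4 proves the lower bounds. Section 5 works out examples, and Section 6 concludes.

## 2. Notations and Preliminaries

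### 2.1. Graph Signals and Networks

Let $V$ be a finite vertex set and $\mathbf H$ a row-stochastic filter on $V$. A signal with several channels is a matrix $\mathbf X$ with rows $\mathbf X(x)$, and $\|\mathbf X\|_\infty$ is the largest Euclidean norm of a row. With $\sigma(t)=\max\{t,0\}$, a GCN is

$$\mathbf F^{(0)}=\mathbf X,\qquad \mathbf F^{(k)}=\sigma\big(\mathbf H\mathbf F^{(k-1)}\mathbf W^{(k-1)}\big),\quad k=1,\dots,K.$$

Its output is $\mathbf F^{(K)}\mathbf W^{(K)}$, where $\mathbf W^{(K)}$ is a column. Its *budget* is $\|\mathbf X\|_\infty\prod_{k=0}^K\|\mathbf W^{(k)}\|$, with spectral norms. We let $\Lambda_K(f)$ be the infimum of the budget over all inputs, widths and weights for which the output equals $f$. By homogeneity, we may always take the weights to have norm at most one and move the budget to the input.

The *grid* has $V=\mathbb Z_n^d$ and $\mathbf H=\mathbf I-\alpha\mathbf L$, where $\mathbf L$ is the nearest-neighbor Laplacian and $0<\alpha<1/(2d)$. This covers the filters $\mathbf H_{gcn}$, $\mathbf H_{sym}$ and $\mathbf H_{rw}$ used in [6]. For $\xi\in\mathbb Z^d\cap(-n/2,n/2]^d$, the eigenvalues satisfy

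$$\mu_\xi=1-4\alpha\sum_i\sin^2(\pi\xi_i/n),\qquad |\mu_\xi|\le e^{-c|\xi|^2/n^2}.\tag{2}$$

For large $n$, the second largest modulus is $\mu=1-4\alpha\sin^2(\pi/n)$.

More generally, a *balanced mesh* is a set $V\subset\mathbb T=(\mathbb R/n\mathbb Z)^d$ with mutual distances at least one, together with a filter such that

$$\mathbf H(x,y)=0\ \text{ for }|y-x|>A,\qquad \sum_y\mathbf H(x,y)(y-x)=0.$$

Examples are the grid and well-spaced triangulations of $\mathbb T$ with bounded edges and barycentric weights. Functions on $\mathbb T$ are identified with their restrictions to $V$. Taylor's formula gives

$$\max_V|\mathbf Hu-u|\lesssim\sup_{\mathbb T}|\nabla^2u|.\tag{3}$$

The constants in $\lesssim$, $\asymp$, $c$ and $C$ depend only on $d$, $A$ and $\alpha$. **Throughout, $n$ and $K$ exceed a constant that depends only on these parameters.**

### 2.2. Modulus of Smoothness and $K$-functional

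On the grid, $\mathrm{Lip}(f)$ is the largest difference along an edge. On a mesh it is the Lipschitz constant for the distance of $\mathbb T$. The two agree on the grid up to a factor $\sqrt d$. Using the graph distance on the grid, put

$$\omega(f,t)=\max_{\mathrm{dist}(x,y)\le t}|f(x)-f(y)|,\qquad e(f,s)=\tfrac12\max_{t\ge0}\big(\omega(f,t)-st\big).$$

We use the classical identity

$$e(f,s)=\min\{\|f-g\|_\infty:\mathrm{Lip}(g)\le s\}.\tag{4}$$

The triangle inequality gives "$\le$", and $g(x)=e(f,s)+\min_y\big(f(y)+s\,\mathrm{dist}(x,y)\big)$ gives equality. After truncation, this $g$ also satisfies $\|g\|_\infty\le\|f\|_\infty$. By (4), the $K$-functional $\min_g\|f-g\|_\infty+\frac t2\mathrm{Lip}(g)$ is half the least concave majorant of $\omega(f,\cdot)$. Thus $e(f,\cdot)$ and the $K$-functional determine each other.

### 2.3. The Cost of a Gram Matrix

Write $u\otimes v=uv^\top$, $u^{\otimes2}=u\otimes u$ and $u\odot v=u\otimes v+v\otimes u$. Fix an input $\mathbf X$. For a symmetric matrix $\mathbf M$, define

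$$c_k(\mathbf M)=\inf\big\{\lambda\ge0:\ \lambda\mathbf F^{(k)}\mathbf F^{(k)\top}\succeq\mathbf M\text{ for some weights of norm at most }1\big\},$$

with $\inf\emptyset=\infty$. Put $|u|_k=c_k(u^{\otimes2})^{1/2}$.

**Lemma 1.**

1. $c_k$ is monotone for $\preceq$, positively homogeneous and subadditive.
2. $c_{k+1}\big(\sum_i\sigma(\mathbf Hu_i)^{\otimes2}\big)\le c_k\big(\sum_iu_i^{\otimes2}\big)$.
3. $|\cdot|_k$ obeys the triangle inequality, and $c_k\big(\pm(u^{\otimes2}-v^{\otimes2})\big)\le2|u|_k|u-v|_k+|u-v|_k^2$ when these quantities are finite.
4. $\Lambda_K(f)\le\|\mathbf X\|_\infty|f|_K$, by networks with input $\mathbf X$.

*Proof.* For subadditivity, run two networks in parallel and multiply their first weights by $\sqrt{\lambda_i/(\lambda_1+\lambda_2)}$. The rest of item 1 is immediate. If $\lambda\mathbf F\mathbf F^\top\succeq\mathbf U\mathbf U^\top$, then $\mathbf U=\sqrt\lambda\,\mathbf F\mathbf W$ with $\|\mathbf W\|\le1$. This gives items 2 and 4. Item 3 follows by optimizing over $t>0$ in $\pm u\odot v\preceq tu^{\otimes2}+t^{-1}v^{\otimes2}$. ∎

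Sums may be replaced by expectations, since the mean of a random vector in finite dimensions is a finite convex combination of its values. We often use independent *random signs* $\epsilon_i$ to write $\sum_iu_i^{\otimes2}=\mathbb E(\sum_i\epsilon_iu_i)^{\otimes2}$. If the supports of the $u_i$ have bounded overlap, the random sum obeys the same derivative bounds as its terms, up to a constant.

## 3. Approximation theory for deep GCNs

In this section the graph is a balanced mesh. We first show that positional information at a coarse scale can be carried to all finer scales with bounded total loss. We then assemble the target from $O(\log^*)$ blocks of scales. Five lemmas prepare Theorem 1.

A *scale* is a number $n2^{-j}\in[1,c_0n]$. The constant $c_0$ is so small that all balls of radius $O(\ell)$ used at scale $\ell$ are Euclidean. Define

$$\mathcal S_\ell=\{u\in C^\infty(\mathbb T):|\partial^\gamma u|\le\ell^{1-|\gamma|}\text{ for }|\gamma|\le d+3\}.$$

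Let $\rho$ be a smooth even probability density supported in $\square=[-\frac12,\frac12]^d$. Write $u_r$ for the mollification of $u$ by $r^{-d}\rho(\cdot/r)$. Put

$$\zeta=\rho*1_\square,\qquad\theta=\zeta*1_\square,\qquad\kappa=\zeta*\zeta.$$

For $a\in\ell\mathbb Z^d/n\mathbb Z^d$, the functions $\theta_a^\ell=\theta((\cdot-a)/\ell)$ form a nonnegative partition of unity. The operator $u\mapsto\sum_au(a)\theta_a^\ell$ locally reproduces affine functions, because $\theta$ is an even mollification of the tensor hat function.

The *carrier* at scale $\ell$ is the kernel $\mathbf G_\ell(x,y)=\ell^2\kappa((x-y)/\ell)$. With $v$ uniform in $\ell\square$, Jensen's inequality gives

$$\mathbf G_\ell=\mathbb E\sum_a\big[\ell\,\zeta((\cdot-a-v)/\ell)\big]^{\otimes2}\succeq\ell^2\sum_a(\theta_a^\ell)^{\otimes2}.\tag{5}$$

So $\mathbf G_\ell$ is a Gram matrix of nonnegative signals. By random signs, it is also an average of matrices $u^{\otimes2}$ with $u\in C\mathcal S_\ell$.

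The first lemma is a known ridge representation (compare Bach [11]).

**Lemma 2.** Let $r>0$, and let $(w,s)$ be uniform on $\mathbb S^{d-1}\times[-2r,2r]$. Each $\varphi\in C_c^\infty(\mathbb R^d)$ has a coefficient $p(w,s)$, linear in $\varphi$, such that $\mathbb Ep^2\le C_{d,r}\|\varphi\|_{H^{(d+3)/2}}^2$ and

$$\varphi(y)=\mathbb E\,[p\,\sigma(w\cdot y-s)]=\tfrac12\mathbb E\,[p\,|w\cdot y-s|],\qquad|y|\le r.$$

*Proof.* Fourier inversion in polar coordinates gives $\varphi(y)=\mathbb E\,\psi_w(w\cdot y)$, where

$$\psi_w(t)=c_d\,\mathrm{Re}\int_0^\infty\hat\varphi(\lambda w)e^{i\lambda t}\lambda^{d-1}d\lambda.$$

By Plancherel's theorem, $\mathbb E\|\psi_w\|_{H^2(\mathbb R)}^2\lesssim\|\varphi\|_{H^{(d+3)/2}}^2$. Multiply $\psi_w$ by a fixed cutoff that equals one on $[-r,r]$ and is supported in $(-2r,2r)$. Then use $\psi(t)=\int\sigma(t-s)\psi''(s)\,ds=\frac12\int|t-s|\psi''(s)\,ds$, valid for compactly supported $\psi$. ∎

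**Lemma 3.** For scales $\ell'\le\ell$, integers $1\le j\le\ell$ and $\varphi\in\mathcal S_\ell$,

$$|\varphi|_{k+j}^2\lesssim c_k(\mathbf G_\ell),\qquad c_{k+1}(\mathbf G_{\ell'})\lesssim\frac\ell{\ell'}\,c_k(\mathbf G_\ell).$$

*Proof.* Nonnegative signals pass linearly through $j-1$ layers. Hence, by Lemma 1, we may replace $\mathbf H$ by $\mathbf H^j$ and treat a single layer. Rescale lengths and amplitudes so that $\ell=1$. The filter is then balanced with range at most $A$. Put $r_0=A+2\sqrt d$, so that $\mathbf H\theta_a(x)=0$ unless $|x-a|\le r_0$.

For a lattice point $z$, define

$$\chi_z=\sum_{|a-z|\le4r_0}\theta_a,\qquad u_{z,w,s}=\sum_{|a-z|\le4r_0}\big(w\cdot(a-z)-s\big)\theta_a.$$

Then $\mathbf Hu_{z,w,s}(x)=\mathbf H\chi_z(x)\,\big(w\cdot(\tilde x-z)-s\big)$, where $\tilde x$ is the mean of these points $a$ with weights $\mathbf H\theta_a(x)$. If $|x-z|\le3r_0$, then $\mathbf H\chi_z(x)=1$ and $\tilde x=x$. Otherwise, either $\mathbf H\chi_z(x)=0$ or $|\tilde x-z|>2r_0$.

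Apply Lemma 2 with $r=4r_0$. For every smooth $g$ supported within distance $r_0$ of $z$, we obtain

$$g=\mathbb E\,[p\,\sigma(\mathbf Hu_{z,w,s})]=\tfrac12\mathbb E\,[p\,|\mathbf Hu_{z,w,s}|]\quad\text{on all of }V.\tag{6}$$

By the Cauchy–Schwarz inequality,

$$u_{z,w,s}^{\otimes2}\preceq C\sum_{|a-z|\le4r_0}\theta_a^{\otimes2}.\tag{7}$$

For the first estimate, let $p_z=p_z^+-p_z^-$ be the coefficient of $\varphi\theta_z$, so that $\mathbb Ep_z^2\lesssim1$. Split the lattice into $O(1)$ classes with mutual distances greater than $10r_0$. For one class, put $U^\pm=\sum_z\epsilon_zp_z^\pm u_{z,w,s}$. By (5) and (7), $\mathbb E(U^\pm)^{\otimes2}\preceq C\mathbf G_\ell$. The signals $\mathbf Hu_{z,w,s}$ in the class have disjoint supports, so (6) gives

$$\mathbb E\sigma(\mathbf HU^+)-\mathbb E\sigma(\mathbf HU^-)=\sum_z\varphi\theta_z.$$

Now use $(\mathbb Ev)^{\otimes2}\preceq\mathbb Ev^{\otimes2}$ and Lemma 1, and sum over the classes.

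For the second estimate, let $\eta=\ell'/\ell$ and fix the shift in the representation (5) of $\mathbf G_{\ell'}$. Assign each of its bumps $g_a$ to a lattice point $z$ nearest to its center. By bounded overlap,

$$\Big\|\sum t_ag_a\Big\|_{H^m}^2\lesssim\eta^{d+2-2m}\sum t_a^2\qquad\text{for }m=0\text{ and }m=d+3.$$

Interpolation gives the bound $C\eta^{-1}\sum t_a^2$ at $m=(d+3)/2$. Hence, by (6) and Cauchy–Schwarz, the bumps assigned to $z$ satisfy

$$\sum_a\langle y,g_a\rangle^2=\sup_{|t|\le1}\Big\langle y,\sum_at_ag_a\Big\rangle^2\lesssim\eta^{-1}\,\mathbb E\langle y,\sigma(\mathbf Hu_{z,w,s})\rangle^2,\qquad y\in\mathbb R^V.$$

Sum over $z$, average over the shift, and apply Lemma 1 with (7) and (5). ∎

Every signal bounded by one extends to an element of $C\mathcal S_{\ell'}$ at the smallest scale $\ell'\in[1,2)$. Thus Lemma 3 implies

$$|u|_{k+2}^2\lesssim\frac\ell{\ell'}c_k(\mathbf G_\ell)\quad(u\in\mathcal S_{\ell'}),\qquad|u|_{k+2}^2\lesssim\ell\,\|u\|_\infty^2\,c_k(\mathbf G_\ell)\quad(u\in\mathbb R^V).\tag{8}$$

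These estimates lose a power of $\ell$, so we use them only to pay for small errors. The main transfer is done slowly, by the next lemma. Without a graph, the idea of many small steps appears in [9], and that of reusing a small auxiliary state appears in [10].

Call $(\varphi,\psi)$ a *separated pair* if $\varphi,\psi\ge0$ and $\mathbf H\varphi$, $\mathbf H\psi$ have disjoint supports. Write $\delta\mathbf M=\mathbf M-\mathbf H\mathbf M\mathbf H^\top$.

**Lemma 4.** Let $\mathbf M,\mathbf M'$ be Gram matrices of nonnegative signals, and suppose that

$$\mathbf M'-\mathbf M=\sum_i\varphi_i\odot\psi_i+\mathbf E$$

with separated pairs $(\varphi_i,\psi_i)$. Put $\mathbf P=\sum\varphi_i^{\otimes2}$ and $\mathbf Q=\sum\psi_i^{\otimes2}$. For an integer $q\ge1$, let $c^*=\max_{k\le i\le k+q^2}c_i$. Then

$$c_{k+q^2}(\mathbf M')\le c_k(\mathbf M)+c^*(\mathbf E)+\frac3qc^*(\mathbf P+\mathbf Q)+q^2\big[c^*(\delta\mathbf M)+c^*(\delta\mathbf M')+c^*(\delta\mathbf P)\big].$$

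*Proof.* Let $\varepsilon=1/q$. For $0\le j\le q^2$, define

$$\mathbf M_j=(1-j\varepsilon^2)\mathbf M+j\varepsilon^2\mathbf M',\qquad\mathbf S_j=\mathbf M_j+\varepsilon\sum_i(\varphi_i-\varepsilon\psi_i)^{\otimes2}.$$

Since $\sigma(\mathbf H(\varphi_i-\varepsilon\psi_i))=\mathbf H\varphi_i$, Lemma 1 gives

$$c_{k+j+1}\big(\mathbf H(\mathbf M_j+\varepsilon\mathbf P)\mathbf H^\top\big)\le c_{k+j}(\mathbf S_j).$$

In $\mathbf S_{j+1}-\mathbf M_j$ the terms $\varphi_i\odot\psi_i$ cancel, and so

$$\mathbf S_{j+1}=\mathbf H(\mathbf M_j+\varepsilon\mathbf P)\mathbf H^\top+\delta\mathbf M_j+\varepsilon\,\delta\mathbf P+\varepsilon^2\mathbf E+\varepsilon^3\mathbf Q.$$

Apply subadditivity and sum over $j$. Finish with $\mathbf S_0\preceq\mathbf M+2\varepsilon(\mathbf P+\mathbf Q)$ and $\mathbf M'\preceq\mathbf S_{q^2}$. ∎

Through Theorem 1 we assume that, for some scale $\ell_*\ge4$,

$$c_k(\mathbf G_{\ell_*})\le\Gamma\qquad\text{for }k_0\le k\le K.\tag{9}$$

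**Lemma 5.** There is $T\le C(\log\ell_*)^C$ such that, for $k_0+T\le k\le K$ and all scales $\ell\le\ell_*$,

$$|u|_k\lesssim\sqrt\Gamma\quad(u\in\mathcal S_\ell),\qquad|u|_k\lesssim\sqrt\Gamma\,\|u\|_\infty\quad(u\in\mathbb R^V).$$

*Proof.* Suppose that $c_k(\mathbf G_\ell)\le\Gamma_\ell$ for $k_\ell\le k\le K$, where $\ell$ exceeds a large constant. We derive a bound at scale $\ell/2$. All auxiliary costs below are taken at depths in $[k_\ell+2,K]$, where (8) applies.

Take $\mathbf M=\mathbf G_\ell$ and $\mathbf M'=\mathbf G_{\ell/2}+\frac34\kappa(0)\ell^2\,1^{\otimes2}$. With $v=(x-y)/\ell$, their difference is

$$N(x,y)=\ell^2\big[(\kappa(0)-\kappa(v))-\tfrac14(\kappa(0)-\kappa(2v))\big].$$

We have $\kappa(0)-\kappa(v)=\frac12\|\zeta-\zeta(\cdot+v)\|_{L^2}^2$, so $N\ge0$ by the triangle inequality. Since $\kappa$ is smooth and even, $N\lesssim\ell^2\min\{|v|^4,1\}$. Also, $N$ is constant for $|v|>D:=2r_0$.

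Choose a negative power of two $\eta\asymp(\log\ell)^{-4}$, and put $\ell'=\eta\ell$ and $\theta_a=\theta_a^{\ell'}$. We replace $N$ by $\sum_{a,b}N(a,b)\,\theta_a\otimes\theta_b$. For $u\in\mathcal S_\ell$, reproduction of affine functions and Taylor's formula give

$$u-\sum_au(a)\theta_a\in C\eta\,\mathcal S_{\ell'}.$$

By (8), this difference has $|\cdot|_k\lesssim\sqrt{\eta\Gamma_\ell}$. Both carriers are averages of $u^{\otimes2}$ with $u\in C\mathcal S_\ell$, and constants are reproduced. So, by Lemma 1(3), the error of the replacement costs $O(\sqrt\eta\,\Gamma_\ell)$. We divide the pairs $(a,b)$ into three groups.

(i) The terms with $|a-b|\le D\ell'$ sum to a matrix $\preceq C\eta^4\ell^2\sum\theta_a^{\otimes2}\preceq C\eta^2\mathbf G_{\ell'}$. It costs $O(\eta\Gamma_\ell)$. We put it into $\mathbf E$ together with the replacement error.

(ii) For each unordered pair with $D\ell'<|a-b|\le D\ell$, use the separated pair $\sqrt{N(a,b)}\,(\theta_a,\theta_b)$.

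(iii) For $|a-b|>D\ell$, use a random separated pair. Let $m\asymp\eta^{-d}$ be the number of lattice points within distance $D\ell$ of a given one. Mark lattice points independently with probability $1/m$. Let $\psi$ be $\lambda$ times the sum of $\theta_b$ over marked $b$. Let $\varphi$ be $\lambda$ times the sum of $\theta_a$ over those $a$ with no mark within distance $D\ell$. Then

$$\mathbb E\,\varphi\odot\psi=\frac{2\lambda^2}m\Big(1-\frac1m\Big)^m\sum_{|a-b|>D\ell}\theta_a\otimes\theta_b.$$

A suitable $\lambda\lesssim\ell\eta^{-d/2}$ gives the required coefficient.

Using random signs in (ii), both $\mathbf P$ and $\mathbf Q$ are averages of $u^{\otimes2}$ with $u\in C\eta^{-d/2-1}\mathcal S_{\ell'}$. Thus $c^*(\mathbf P+\mathbf Q)\lesssim\eta^{-d-3}\Gamma_\ell$. For $u\in\mathcal S_r$ with $r\le\ell$, (3) and (8) give $|\mathbf Hu-u|_k\lesssim\sqrt{\ell\Gamma_\ell}/r$. By Lemma 1(3), each of $\delta\mathbf M$, $\delta\mathbf M'$ and $\delta\mathbf P$ therefore costs $O(\eta^{-d-4}\ell^{-1/2}\Gamma_\ell)$.

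Apply Lemma 4 with $q=\eta^{-d-4}$. We may take $k_{\ell/2}=k_\ell+2+q^2$ and

$$\Gamma_{\ell/2}=\big(1+C\sqrt\eta+C\eta^{-3d-12}\ell^{-1/2}\big)\Gamma_\ell\le\big(1+C'(\log\ell)^{-2}\big)\Gamma_\ell.$$

The product of these factors over dyadic scales is bounded, and the total delay is at most $C(\log\ell_*)^C$. Iterate from $\ell_*$ down to a scale of constant size. Then (8) gives both assertions. ∎

The next lemma represents many scales at once at constant cost.

**Lemma 6.** Let $\ell\le L\le\ell_*$ be scales with $L\ge4$, let $J=\lceil\log_2L\rceil$, and suppose that $\ell\ge J^8$ and $K\ge k_0+T+J^6+1$. If $g$ is smooth, $|g|\le L$, and $|\partial^\gamma g|\le\ell^{1-|\gamma|}$ for $1\le|\gamma|\le d+3$, then $|g|_K\lesssim\sqrt\Gamma$.

*Proof.* We work at depths covered by Lemma 5. Let $u$ be 1-Lipschitz on $\mathbb T$ with $|u|\le L$. It is the sum of $u_L$, of at most $J$ differences $u_r-u_{2r}\in C\mathcal S_r$, and of a bounded remainder. If also $|\nabla^2u|\lesssim1/\ell$, then Lemma 5 and (3) give

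$$c_k(u^{\otimes2})\lesssim J^2\Gamma,\qquad c_k(\delta(u^{\otimes2}))\lesssim J\Gamma/\ell.\tag{10}$$

After dividing by $\sqrt d$ and adding $L\in\mathcal S_L$, we may assume that $g$ is 1-Lipschitz and $0\le g\le2L$. On the support of each window $\chi=\theta_z^L$, define

$$Z(x)=8L(\cos t_i,\sin t_i)_{i\le d},\quad t_i=\frac\pi4+\frac{x_i-z_i}{2L},\qquad Y=\big(g,\sqrt{64dL^2-g^2}\big).$$

These vectors have nonnegative components and the same constant length. Moreover, $|Z(x)-Z(y)|\ge2|x-y|$ and $|Y(x)-Y(y)|^2\le2|x-y|^2$. Hence

$$\Theta(x,y):=Y(x)\cdot Y(y)-Z(x)\cdot Z(y)=\tfrac12\big(|Z(x)-Z(y)|^2-|Y(x)-Y(y)|^2\big)\ge|x-y|^2.\tag{11}$$

Let $\mathbf M$ be the Gram matrix of the components of all the signals $\chi Z$, and $\mathbf M'$ that of all the $\chi Y$. Then $\mathbf M'-\mathbf M=\sum_\chi(\chi\otimes\chi)\Theta$, where products of kernels are entrywise. By random signs and Lemma 5, $c_k(\mathbf M)\lesssim\Gamma$.

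For a large constant $D$, put $\pi_r=\sum_{|a-b|\le Dr}\theta_a^r\otimes\theta_b^r$. Then $\pi_{2r}=1$ on the support of $\pi_r$, and $\pi_L=1$ on that of $\chi\otimes\chi$. On the latter support,

$$1=\pi_\ell+\sum_{\ell\le r<L}\pi_{2r}(1-\pi_r),$$

where $r$ runs over scales.

*The term at scale $r$.* Use $1-\pi_r=\sum_{|a-b|>Dr}\theta_a^r\otimes\theta_b^r$ to expand $(\chi\otimes\chi)\pi_{2r}(1-\pi_r)$ into products $\vartheta\otimes\vartheta'$ of nonnegative bumps. Each factor has the form $\chi\theta^{2r}\theta^r$. The two supports have diameter at most $3\sqrt d\,r$ and lie at distance between $Dr/2$ and $3Dr$. At each scale, the factors have bounded overlap.

Pick $x_0,y_0$ in the two supports. Expand (11) in the increments of $(Y,Z)$ from these points:

$$\Theta(x,y)=\Theta(x_0,y_0)+\sum_i\lambda_ia_i(x)b_i(y).$$

There are $O(1)$ terms. Each $a_i$ or $b_i$ is a multiple of a monomial of degree at most two in the increments divided by $r$. We normalize by constants so that $|a_i|,|b_i|\le1$ on the supports and $\lambda_i\ge0$. Then $\sum\lambda_i\le C_d\,r|x_0-y_0|$, with $C_d$ independent of $D$. For large $D$, (11) gives $\sum\lambda_i\le\Theta(x_0,y_0)\lesssim r^2$. The identity

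$$1+ab=\tfrac12(1+a)(1+b)+\tfrac12(1-a)(1-b)$$

now writes $(\vartheta\otimes\vartheta')\Theta$ as a sum of $O(1)$ products $\varphi\otimes\psi$ of separated pairs. Each factor has size $O(r)$, gradient $O(1)$ and Hessian $O(1/\ell)$. The total kernel is symmetric, so we may replace $\varphi\otimes\psi$ by $\frac12\varphi\odot\psi$.

There are at most $J$ scales. Random signs and (10) therefore give

$$c^*(\mathbf P+\mathbf Q)\lesssim J^3\Gamma,\qquad c^*(\delta\mathbf M)+c^*(\delta\mathbf M')+c^*(\delta\mathbf P)\lesssim J^2\Gamma/\ell.$$

*The term $\pi_\ell$.* Let $\mathbf E=\sum_\chi(\chi\otimes\chi)\pi_\ell\Theta$. On each product of bumps, expand (11) about one common base point. The increments are $O(\ell)$. Thus $\mathbf E$ is a symmetric sum of products $u\otimes v$, with $u,v\in C\mathcal S_\ell$ of bounded overlap. Hence $\mathbf E\preceq\frac12\sum(u^{\otimes2}+v^{\otimes2})$ and $c^*(\mathbf E)\lesssim\Gamma$.

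Lemma 4 with $q=J^3$ now yields $c_{K-1}\big(\sum_\chi(\chi g)^{\otimes2}\big)\lesssim\Gamma$. Split the windows into $O(1)$ classes in which the signals $\mathbf H(\chi g)$ have disjoint supports. In each class,

$$\mathbb E\,\sigma\Big(\mathbf H\sum_\chi\epsilon_\chi\chi g\Big)=\tfrac12\mathbf H\sum_\chi\chi g.$$

Therefore $|\mathbf Hg|_K\lesssim\sqrt\Gamma$. Finally, $g-\mathbf Hg$ is bounded by (3), so Lemma 5 applies to it. ∎

We can now state the direct theorem.

**Theorem 1.** On a balanced mesh, suppose that (9) holds with $K-k_0\ge C(\log\ell_*)^C$. Then every signal $f$ satisfies

$$|f|_K\lesssim\sqrt\Gamma\,\Big(\frac{\|f\|_\infty}{\ell_*}+(\log^*\ell_*)\,\mathrm{Lip}(f)\Big).$$

*Proof.* Extend $f$ to $\mathbb T$ with the same bound and Lipschitz constant. Let $L_0=\ell_*$. While $L_i$ exceeds a large constant, let $L_{i+1}$ be the least scale that is at least $\lceil\log_2L_i\rceil^8$. This stops at an index $m\lesssim\log^*\ell_*$. Write

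$$f=f_{L_0}+\sum_{i<m}(f_{L_{i+1}}-f_{L_i})+(f-f_{L_m}).$$

The first term lies in $C\ell_*^{-1}\|f\|_\infty\mathcal S_{\ell_*}$, and the last is bounded by $C\,\mathrm{Lip}(f)$. Lemma 5 covers both. Each middle term, divided by $C\,\mathrm{Lip}(f)$, satisfies Lemma 6 with $L=L_i$ and $\ell=L_{i+1}$. ∎

**Remark 1:** On any balanced mesh, choose an input with $\mathbf X\mathbf X^\top=\mathbf G_{\ell_*}$. It is $O(1)$-Lipschitz. By Lemma 3, (9) holds with $k_0=0$ and $\Gamma=O(1)$ whenever $K\le\ell_*$. So for $C(\log\ell_*)^C\le K\le\ell_*$, every 1-Lipschitz signal bounded by $\ell_*$ is an output with product of weight norms $O(\log^*\ell_*)$.

On the grid, all large depths can be treated.

**Theorem 2 (Jackson inequality).** On the grid, for every signal $f$,

$$\Lambda_K(f)\lesssim(\log^*R)\,\|f\|_K\qquad\text{and}\qquad\Lambda_K(f)\lesssim\mu^{-K}R\,\|f\|_\infty.$$

Both bounds are achieved with one input that is independent of $f$.

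*Proof.* Let $M$ be a large constant. In each of two cases we find an input with $\|\mathbf X\|_\infty\lesssim R$ for which (9) holds with $\ell_*\asymp R$, $k_0\le1$ and $\Gamma\lesssim\mu^{-2K}$.

(i) Suppose that $2M\sqrt K\le c_0n$. Choose a scale $\ell_*\in[M\sqrt K,2M\sqrt K]$ and a nonnegative input with $\mathbf X\mathbf X^\top=\mathbf G_{\ell_*}$. Identity weights give $c_k(\mathbf H^k\mathbf G_{\ell_*}\mathbf H^k)\le1$.

The stencil of $\mathbf H$ acts on functions on $\mathbb T$ and commutes with derivatives. The random sums $u$ obtained from (5) obey $|\partial^\gamma u|\lesssim\ell_*^{1-|\gamma|}$ up to order $d+5$. Hence $\mathbf H^ku-u\in Ck\ell_*^{-2}\mathcal S_{\ell_*}$. Lemmas 1 and 3 give

$$c_k(\mathbf G_{\ell_*})\le1+CM^{-2}c_{k-1}(\mathbf G_{\ell_*}),\qquad1\le k\le K.$$

For large $M$, induction gives (9) with $\Gamma=2$.

(ii) Otherwise $R\asymp n$. Let $\ell_*$ be the largest scale, and put

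$$z(x)=\big(\cos(2\pi x_i/n),\ \sin(2\pi x_i/n)\big)_{i\le d}.$$

Use the $4d$ nonnegative input channels $n(1\pm z_j)$. Identity weights produce $n(1\pm\mu^kz_j)$. So $|1|_k\lesssim1/n$ and $|z_j|_k\lesssim\mu^{-k}/n$. Since $w\cdot z-s=\mathbf H(w\cdot z/\mu-s)$, we get $|\sigma(w\cdot z-s)|_k\lesssim\mu^{-k}/n$ for bounded $w,s$ and $k\ge1$.

Every $u\in\mathcal S_{\ell_*}$ has the form $n\varphi(z)$, where $\varphi\in C_c^\infty(\mathbb R^{2d})$ has bounded support and bounded derivatives up to order $d+3$. Lemma 2 in dimension $2d$ gives $|u|_k\lesssim\mu^{-k}$. This proves (9).

In both cases $K-k_0\ge C(\log\ell_*)^C$, because $\ell_*\lesssim\sqrt K$ and $K$ is large. Lemma 5 and Lemma 1(4) give the second bound. Theorem 1 gives the first. In case (ii), apply it to $f-f(0)$, whose size is $O(n\,\mathrm{Lip}(f))$, and add the constant using $|1|_K\lesssim1/n$. ∎

## 4. Matching lower bounds of approximation capability of GCNs

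From now on the graph is the grid. The first result adapts the reverse Poincaré argument for Markov semigroups (see [12]) to nonlinear layers, and combines it with the variance decay of [3].

**Theorem 3 (Bernstein inequality).** Let $\mathbf F^{(k)}(x)=T_k\big((\mathbf H\mathbf F^{(k-1)})(x)\big)$, where the $T_k$ are arbitrary 1-Lipschitz maps between Euclidean spaces. Then, for $k\ge1$,

$$\mathrm{Lip}(\mathbf F^{(k)})\lesssim\frac{\mu^k}{\min\{\sqrt k,n\}}\,\|\mathbf F^{(0)}\|_\infty.$$

In particular, $\Lambda_K(f)\gtrsim\|f\|_K$ for every $f$.

*Proof.* Normalize $\|\mathbf F^{(0)}\|_\infty=1$. After subtracting a constant vector from each layer, we may assume $T_k(0)=0$. Fix a coordinate vector $e_i$, and put $w_j(x)=|\mathbf F^{(j)}(x+e_i)-\mathbf F^{(j)}(x)|^2$.

Translation invariance and Jensen's inequality give $w_{j+1}\le\mathbf Hw_j$. In the variance of $\mathbf F^{(j)}$ under $\mathbf H(x,\cdot)$, keep only the pair $x,x+e_i$. With $\gamma=\alpha(1-2d\alpha)$, this gives

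$$|\mathbf F^{(j+1)}|^2\le|\mathbf H\mathbf F^{(j)}|^2\le\mathbf H|\mathbf F^{(j)}|^2-\gamma w_j.\tag{12}$$

Iterating, we obtain

$$\gamma(k+1)w_k\le\gamma\sum_{j\le k}\mathbf H^{k-j}w_j\le\mathbf H^{k+1}|\mathbf F^{(0)}|^2\le1.$$

This proves the claim for $k\le n^2$, where $\mu^k\asymp1$.

Now let $k>n^2$, and let $v_j$ be the variance of $\mathbf F^{(j)}$ over the vertices. It is half the mean squared distance between two rows, so $T_j$ does not increase it. Hence $v_{j+1}\le\mu^2v_j$. By (12), also $v_{j+1}\le v_j-\gamma\bar w_j$, where the mean $\bar w_j$ of $w_j$ is nonincreasing in $j$. With $m=\lfloor n^2/2\rfloor$,

$$\gamma m\,\bar w_{k-m}\le v_{k-2m}\lesssim\mu^{2k}.$$

By (2), the entries of $\mathbf H^m$ are $O(n^{-d})$. So $w_k\le\mathbf H^mw_{k-m}\lesssim\mu^{2k}/n^2$.

For the last assertion, note also that the output of a GCN is bounded by its budget. ∎

Theorems 2 and 3 prove (1). The lower estimate in (1) is attained, up to a constant, by the indicator of a vertex. To show that the upper estimate is attained as well, we need one lemma.

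Give $\Omega=(\mathbb R/n\mathbb Z)\times\mathbb Z_n^{d-1}$ its uniform probability measure, with $L^2$ norm $\|\cdot\|$. Write $D_hu=(u(\cdot+he_1)-u)/h$ and $D_0=\partial_1$.

**Lemma 7.** Let $u$ be Lipschitz in $x_1$, and let $h_i>0$ satisfy $h_{i+1}\ge2h_i$. Then

$$\sum_i\big\|D_{h_i}\sigma(u)-1_{u>0}D_{h_i}u\big\|^2\le\tfrac{16}3\|D_0u\|^2,\qquad\sum_i\|(D_{h_i}-D_{h_{i+1}})u\|^2\lesssim\|D_0u\|^2.$$

*Proof.* With $y=x+he_1$, the first difference at $x$ equals $u(y)(1_{u(y)>0}-1_{u(x)>0})/h$. It vanishes unless $u(y)\ne0$ and $h\ge z(y)$, where $z(y)$ is the distance from $y$ back to the nearest zero of $u$ in the first coordinate. For fixed $y$, the squares therefore sum to at most $\frac43u(y)^2/z(y)^2$. On each interval where $u\ne0$, apply Hardy's inequality: $\int_0^b(u/t)^2\le4\int_0^b(u')^2$ when $u(0)=0$.

For the second estimate, $D_h$ is $D_0$ followed by the Fourier multiplier $m(h\xi)$, where $m(s)=(e^{is}-1)/(is)$. We have $|m(s)-1|\le|s|$ and $|m(s)|\le\min\{1,2/|s|\}$. For fixed $\xi$, the indices with $h_{i+1}|\xi|\le1$ and those with $h_i|\xi|\ge1$ contribute geometric sums. At most one index remains. Now use Parseval's identity. ∎

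**Theorem 4 (The iterated logarithm is necessary).** There is a signal $f\ne0$ with

$$\Lambda_K(f)\gtrsim(\log^*R)\,\|f\|_K.$$

*Proof.* We build a target whose slope alternates between $0$ and $1$ across $2m$ widely separated blocks of scales. We then show that a normalized network keeps the alternating sum of these slopes bounded.

*Step 1: the target.* Let $Q=2^{Mm}$, where $M$ is a large integer constant. Put $\ell_0=1$ and $t_1=0$. For $1\le b\le2m$, define

$$t_b=Q\ell_{b-1}^2\ \ (b\ge2),\qquad I_b=Q^2(t_b+1)^2,\qquad\ell_b=Q^{I_b+1}\ell_{b-1}.$$

Then $t_b\le\ell_b/Q$ and $\log^*\ell_{2m}\lesssim m$. For bounded $R$ the theorem follows from Theorem 3. Otherwise we can choose $m\gtrsim\log^*R$ with $\ell_{2m}\le R$. Below, $o$ denotes any quantity bounded in modulus by $C^m/Q$, with $C$ independent of $M$.

In the first coordinate, let $S_{2m+1}=[0,n')$, where $n'$ is the largest multiple of $\ell_{2m}$ not exceeding $n$. Define

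$$S_b=\{x\in S_{b+1}:x\bmod\ell_b<\ell_b/2\},\qquad f'=\sum_{b=1}^{2m}(-1)^b\big(1_{S_b}-1_{S_{b+1}\setminus S_b}\big),\qquad f(0)=0.$$

The $b$-th summand has mean zero and a primitive bounded by $\ell_b/2$. Since the sets are nested and the signs alternate, $|f'|\le2$. Hence $\|f\|_\infty\le R$ and $\|f\|_K\lesssim\mu^{-K}R$.

Let $\nu=1_{S_1}/|S_1|$ and $\nu_t=\mathbf H^t\nu$. These are probability densities on $\Omega$ bounded by $2^{2m+1}$. We claim that

$$\big\|\nu_{t_b}-1_{S_b}/|S_b|\big\|_{L^1}=o.\tag{13}$$

This is trivial for $b=1$. For $b\ge2$, we have $1_{S_1}=1_{S_b}p$, where $p$ has period $\ell_{b-1}$, has mean $2^{1-b}$, and is constant between consecutive integers. By the one-dimensional form of (2), $\mathbf H^{t_b}p$ is uniformly within $O(1/Q)$ of its mean. The set $S_b$ consists of intervals of length $\ell_b/2$, and the points within distance $t_b$ of their endpoints have measure $O(1/Q)$. This proves (13).

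*Step 2: normalization.* Take a network with output $f$, weights of norm at most one, and $\|\mathbf X\|_\infty=B$. Since $t_{2m}\le\min\{K/2,n\}$, Theorem 3 shows that layer $K-t_{2m}$ has Lipschitz constant at most

$$\lambda:=CB\mu^K/R.$$

Divide this layer by $\lambda$, interpolate it linearly in $x_1$, and run the remaining layers on $\Omega$. Let $F_t$ be the features with $t$ layers to go. Thus $F_{t-1}=\sigma(U_t)$ with $U_t=\mathbf HF_t\mathbf W_t$, and all $F_t,U_t$ are 1-Lipschitz in $x_1$. The output $g$ equals $f/\lambda$ at the vertices. Since $f$ is affine between integers, $|g-f/\lambda|\le1$ on $\Omega$. It suffices to prove $\lambda\gtrsim m$.

*Step 3: a good scale in each block.* Put

$$\varepsilon_t(h)=\|D_hF_{t-1}-1_{U_t>0}D_hU_t\|,$$

with the indicator acting channel by channel. Apply Lemma 7, summed over channels, to the scales $Q^i\ell_{b-1}$ with $1\le i\le I_b$. One of them, $h_b$, satisfies

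$$\sum_{t\le t_b}\varepsilon_t(h_b)^2+\|(D_{h_b}-D_{Qh_b})F_{t_b}\|^2\lesssim\frac{t_b+1}{I_b}.$$

Hence $Q\ell_{b-1}\le h_b\le\ell_b/Q$, and by Cauchy–Schwarz,

$$\sum_{t\le t_b}\varepsilon_t(h_b)\lesssim\frac1Q,\qquad\|(D_{h_b}-D_{Qh_b})F_{t_b}\|\lesssim\frac1Q.\tag{14}$$

*Step 4: monotonicity and orthogonality.* Write $v_b=D_{h_b}$ and $r_b=D_0-v_b$. For an operator $P$, let $[P]_b=\int|PF_{t_b}|^2\nu_{t_b}$. We prove two facts about linear combinations with coefficients in $[-1,1]$.

(a) *If $b\ge2$ and $P$ is a combination of $D_0$ and the $v_{b'}$ with $b'\ge b$, then $[P]_{b-1}\le[P]_b+o$.*

The chain rule gives $D_0F_{t-1}=1_{U_t>0}D_0U_t$ almost everywhere. So $PF_{t-1}$ equals $1_{U_t>0}\,\big(\mathbf H(PF_t)\mathbf W_t\big)$ up to the errors $\varepsilon_t(h_{b'})$. By Jensen's inequality and the symmetry of $\mathbf H$,

$$\|PF_{t-1}\|_{L^2(\nu_{t-1})}\le\|PF_t\|_{L^2(\nu_t)}+2^{m+1}\sum_{b'\ge b}\varepsilon_t(h_{b'}).$$

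Sum over $t_{b-1}<t\le t_b$ and use (14). Then square, using $|PF_t|\le2m+1$.

(b) *If $P$ is a combination of the $v_{b'}$ with $b'\ge b$, then $[P+r_b]_b=[P]_b+[r_b]_b+o$.*

Let $F=F_{t_b}$. We must show that $\int v_{b'}F\cdot r_bF\,\nu_{t_b}=o$. By (13), we may replace $\nu_{t_b}$ by $1_{S_b}/|S_b|$. If $b'=b$, then (14) lets us replace the first factor by $D_{Qh_b}F$. It remains to consider $\int G\cdot r_bF$, where $G=1_{S_b}D_hF$ and $h\ge Qh_b$.

The function $D_hF$ is bounded by one and is $2/h$-Lipschitz, and $h_b\le\ell_b/Q$. So $\|G-G(\cdot-se_1)\|_{L^1}\lesssim1/Q$ for $0\le s\le h_b$. Since $v_bF$ is an average of translates of $D_0F$,

$$\int G\cdot r_bF=\frac1{h_b}\int_0^{h_b}\!\!\int\big(G-G(\cdot-se_1)\big)\cdot D_0F\;ds=O(1/Q).$$

*Step 5: telescoping.* Put $P_j=\sum_{i=j}^m(v_{2i-1}-v_{2i})$ and $P_{m+1}=0$. Note that $P_j+r_{2j-1}=P_{j+1}+r_{2j}$. Applying (b), (a) and (b) in turn gives

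$$[P_j]_{2j-1}+[r_{2j-1}]_{2j-1}\le[P_{j+1}]_{2j}+[r_{2j}]_{2j}+o.$$

For $j<m$ we have $r_{2j+1}=(v_{2j}-v_{2j+1})+r_{2j}$, so (b) gives $[r_{2j}]_{2j}\le[r_{2j+1}]_{2j}+o$. Together with (a), this yields

$$[P_{j+1}]_{2j}+[r_{2j}]_{2j}\le[P_{j+1}]_{2j+1}+[r_{2j+1}]_{2j+1}+o.$$

Chaining these inequalities gives $[P_1]_1\le[r_{2m}]_{2m}+o\le4+o$. Since $t_1=0$, $|g-f/\lambda|\le1$ and $h_b\ge Q$, it follows for large $M$ that

$$\|P_1f\|_{L^2(\nu)}\le3\lambda.$$

On the other hand, outside a set of $\nu$-measure $o$, the interval $[x,x+h_b]$ lies in $S_b$ for every $b$. On this interval, the summands of $f'$ with index at least $b$ add up to $1$ for even $b$ and to $0$ for odd $b$. The other summands contribute $O(\ell_{b-1}/h_b)=O(1/Q)$ to $v_bf(x)$. Hence $\|P_1f\|_{L^2(\nu)}\ge m/2$ for large $M$. We conclude that $\lambda\ge m/6$. ∎

**Remark 2:** The proof of Theorem 4 is unchanged if the layers have biases. The factor $\log^*R$ does disappear if the linear readout is replaced by an arbitrary map applied at each vertex, charged by its Lipschitz constant. Indeed, the proof of Theorem 2 gives features with $|\mathbf F^{(K)}(x)-\mathbf F^{(K)}(y)|\gtrsim\mu^K\min\{|x-y|,R\}$, and $f$ is a Lipschitz function of them. So the iterated logarithm is the price of following each ReLU by a convolution.

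Define the error of best approximation with budget $B$ by

$$E_K(f,B)=\inf\{\|f-g\|_\infty:\Lambda_K(g)\le B\}.$$

Combining (1) with (4) gives the following.

**Corollary 1.** For every signal $f$ and every $B\ge C\|f\|_\infty\log^*R$,

$$\frac12\max_{t\ge0}\Big(\omega(f,t)-\frac{CB\mu^K}R\,t\Big)\le E_K(f,B)\le\frac12\max_{t\ge0}\Big(\omega(f,t)-\frac{cB\mu^K}{R\log^*R}\,t\Big).$$

The lower bound holds for all $B>0$.

**Remark 3:** The lower bound has the shape of [6, Theorem 4], which is stated for $\ell^2$ norms and a spectral modulus of any order. Corollary 1 contains the additional factor $1/R$, which detects depth long before the spectral gap does. It also shows that, in the uniform norm, the first-order modulus is enough to reverse the inequality.

## 5. Examples

Let $K\le n^2$, so that $R=\sqrt K$ and $\mu^K\asymp1$.

### 5.1. Arbitrary labels

By Theorem 2, every $f:V\to[-1,1]$ is an output with budget $O(\sqrt K)$, however large the grid is. With an input bounded by one, this corresponds to weights of norm $1+O(K^{-1}\log K)$ in every layer. By Theorem 3, a budget of order $\sqrt K$ is necessary as soon as two neighbors have labels $1$ and $-1$.

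### 5.2. Hölder targets, with and without ReLU

Let $E_K^{\rm lin}$ be the error defined in the same way with $\sigma$ replaced by the identity. For $0<\beta<1$, let $\mathcal H_\beta$ consist of the signals with $\|f\|_\infty\le1$ and $\omega(f,t)\le(t/\sqrt K)^\beta$. Constants may now depend on $\beta$.

**Corollary 2.** For $C\le B\le cK^{(1-\beta)/2}$,

$$\sup_{f\in\mathcal H_\beta}E_K(f,B)\asymp B^{-\beta/(1-\beta)},$$

and this supremum is zero for $B\ge CK^{(1-\beta)/2}$. In contrast,

$$\sup_{f\in\mathcal H_\beta}E_K^{\rm lin}(f,B)\gtrsim(\log B)^{-\beta/2}\qquad\text{for }2\le B\le e^{cK}.$$

*Proof.* Extend $f$ to $\mathbb T$ with the same bounds, up to constants. Then $f_r-f_{2r}\in C(r/R)^\beta r^{-1}\mathcal S_r$. Use Lemma 5 with the input of Theorem 2, and sum the geometric series. For scales $r\le\ell_*$ this gives

$$\Lambda_K(f_r)\lesssim(r/R)^{\beta-1},\qquad\|f-f_r\|_\infty\lesssim(r/R)^\beta.$$

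Choosing $r\asymp RB^{-1/(1-\beta)}$ proves the upper bound. At the smallest scale, Lemma 5 also represents the remainder with budget $O(R^{1-\beta})$, which gives zero error.

For the lower bound, apply Corollary 1 to $f(x)=\min\{1,(\mathrm{dist}(x,0)/R)^\beta\}$. Take an integer $t$ comparable to a small multiple of $RB^{-1/(1-\beta)}$.

A linear network outputs $\mathbf H^Ku$ with $\|u\|_\infty\le B$. Let $\xi=\lceil Mn\sqrt{(\log B)/K}\rceil$, with $M$ a large constant. Then $\xi\le n/4$ if $c$ is small. The signal $f=a\cos(2\pi\xi x_1/n)$ lies in $\mathcal H_\beta$ for some $a\asymp(M^2\log B)^{-\beta/2}$. Pairing with the cosine and using (2), we obtain

$$\|f-\mathbf H^Ku\|_\infty\ge\frac a2-Be^{-cK\xi^2/n^2}\ge\frac a4$$

for large $M$. ∎

## 6. Conclusion and Discussion

On grids, depth and weight norms restrict a GCN to a Lipschitz ball, and ReLU networks fill that ball up to a sharp factor $\log^*R$. Over-smoothing therefore imposes one order of smoothness and essentially nothing further. The results have three implications.

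1. Smoothness of the target is sufficient for approximation by deep GCNs, as well as necessary.
2. ReLU cannot increase the Dirichlet energy, but it can move that energy from the slowest modes to the finest scale with bounded loss. Removing ReLU can raise the required budget from $\sqrt K$ to $e^{cK}$.
3. No other 1-Lipschitz activation increases the attainable Lipschitz radius by more than a factor $O(\log^*R)$.

The two-sided theorem is proved for periodic grids, with constants that depend on the dimension. On irregular balanced meshes we have proved the direct estimate only. The widths are not restricted, the input encodes position, and we make no claim about training. It would be interesting to determine the widths needed, and the analogue of (1) on graphs without good harmonic coordinates.

## References

[1] T. N. Kipf, M. Welling, Semi-supervised classification with graph convolutional networks, ICLR, 2017.

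[2] Q. Li, Z. Han, X.-M. Wu, Deeper insights into graph convolutional networks for semi-supervised learning, AAAI, 2018.

[3] K. Oono, T. Suzuki, Graph neural networks exponentially lose expressive power for node classification, ICLR, 2020.

[4] C. Cai, Y. Wang, A note on over-smoothing for graph neural networks, arXiv:2006.13318, 2020.

[5] C. Huang, Q. Zhang, J. Huang, L. Yang, Approximation theorems on graphs, Journal of Approximation Theory 270, 2021.

[6] G. Yang, J. Li, M. Li, H. Feng, D.-X. Zhou, Bridging smoothness and approximation: theoretical insights into over-smoothing in graph neural networks, arXiv:2407.01281, 2024.

[7] X. Wang, M. Zhang, How powerful are spectral graph neural networks, ICML, 2022.

[8] S.-Y. Chung, Q. Sun, Barron space for graph convolution neural networks, arXiv:2311.02838, 2023.

[9] A. Goujon, Universality of certifiably 1-Lipschitz ReLU networks, arXiv:2611.37762, 2026.

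[10] D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560, 2026.

[11] F. Bach, Breaking the curse of dimensionality with convex neural networks, Journal of Machine Learning Research 18, 2017.

[12] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.
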